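# Learning Hierarchical Cluster Structure of Graphs Without Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapralov, Kumar, Lattanzi and Mousavifar introduced *hierarchically clusterable* graphs. These have nested partitions into induced expanders whose conductance grows by a factor $1/\gamma$ per level. Their recovery algorithm assumes that every cluster splits into at most $\gamma^{-1/30}$ parts of comparable size. We ask which hierarchies can be learned without this balance assumption, and find that the *depth* $H$ becomes the governing parameter.

Suppose that the bottom clusters have constant conductance and that $\gamma$ is small. We show that the spectral gap of a cluster is within a factor $2^{O(H)}$ of its guaranteed conductance, and that an exponential loss does occur. At depth $\log_2(1/\gamma)+O(1)$, the bottom $1/\gamma$ eigenvectors can carry no information about the top partition. With $\ell_2^2$ triangle inequalities the loss drops to $O(H)$. This yields a polynomial-time algorithm that recovers every cluster up to an optimal $O(\gamma)$ fraction, for arbitrary cluster sizes, whenever $H\le c/\gamma$ or every cluster has at most $2^{c/\gamma^2}$ children. Finally, we show that an algorithm for depth $\omega(\gamma^{-2}\log(1/\gamma))$ would solve planted bisection beyond the Cheeger barrier.

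## 1 Introduction

A standard worst-case model for graph clustering assumes a partition into clusters of inner conductance at least $\psi$ and outer conductance at most $\epsilon$. Spectral methods recover such a partition when $\epsilon\ll\psi^2$ [Sin16, GKL+21]. The square comes from Cheeger's inequality. It is fatal for the coarse levels of a hierarchy, where $\psi$ is tiny and $\epsilon$ is only a constant factor below it.

Kapralov, Kumar, Lattanzi and Mousavifar [KKLM23] showed that the hierarchy itself can remove the square. In their model the spectral gap of a cluster is *linear* in its conductance, and they build a sublinear-time oracle on this fact. Their proof needs every child cluster to hold an $\Omega(\gamma^{1/30})$ fraction of its parent, a condition introduced to simplify notation. It excludes a community that has one small subcommunity, as well as one that has many. We ask:

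> Without any balance assumption, how deep can a hierarchy be and still be learned?

The answer is logarithmic in $1/\gamma$ for the spectral embedding. It is exponentially larger for semidefinite programming.

**Theorem 1.** *[Informal version of Theorem 2] Suppose that the bottom clusters have constant inner conductance and that $\gamma$ is sufficiently small. If the depth is at most $c/\gamma$, or if every cluster has at most $2^{c/\gamma^2}$ children, then every cluster at every level can be recovered up to an $O(\gamma)$ fraction of its size in polynomial time.*

### 1.1 Problem Statement and Main Definitions

Graphs have nonnegative rational edge weights $w$ and weighted degrees at most 1. A $d$-regular graph is the case $w=1/d$. Conversely, clearing denominators and adding loops turns any such graph into a regular multigraph. We write $\partial U=w(U,V\setminus U)$ and $\partial_SU=w(U\cap S,S\setminus U)$.

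**Definition 1 (Conductance).** A set $S$ has *inner conductance* at least $\psi$ if $\partial_SU\ge\psi\min(|U\cap S|,|S\setminus U|)$ for all $U$. It has *outer conductance* at most $\epsilon$ if $\partial S\le\epsilon|S|$.

**Definition 2 (Hierarchy [KKLM23]).** Let $\gamma\le1/2$, $\varphi\le 1$ and $C\ge1$, and put $\varphi_h=\gamma^{H-h}\varphi$. A *$(\gamma,\varphi,C)$-hierarchy of depth $H$* is a sequence $\mathcal P^1,\dots,\mathcal P^H$ of partitions of $V$, each refining the previous one. Every $S\in\mathcal P^h$ must have inner conductance at least $\varphi_h$ and outer conductance at most $C\varphi_{h-1}$.

The *width* $b\ge2$ is an upper bound on the number of children of a cluster at levels $1,\dots,H-1$. The hierarchy is *$\beta$-balanced* if every child of such a cluster holds at least a $\beta$ fraction of it.

This is Definition 6 of [KKLM23] with its hidden constant named $C$. Logarithms are in base 2.

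**Definition 3 (Spectral gap and metric gap).** For vectors $(v_x)_{x\in S}$ with mean $\bar v$, let $\rho(x,y)=\|v_x-v_y\|^2$ and
$$\mathcal E_S=\sum_{\{x,y\}\subseteq S}w(x,y)\rho(x,y),\qquad \mathrm{Var}_S=\sum_{x\in S}\|v_x-\bar v\|^2 .$$
The *spectral gap* $\chi_2(S)$ is the infimum of $\mathcal E_S/\mathrm{Var}_S$. We call $v$ a *metric embedding* if $\rho$ satisfies the triangle inequality. The *metric gap* $\sigma(S)$ is the same infimum over metric embeddings only.

Thus $\sigma(S)\ge\chi_2(S)$, and $\sigma(S)$ is the value of the relaxation of [ARV09] on the subgraph induced by $S$.

**Definition 4 (Approximation).** An *$\eta$-approximation* of a hierarchy is a laminar family with one set $\widetilde S$ for each cluster $S$ of each level, such that $|\widetilde S\triangle S|\le\eta|S|$.

**Why error $\gamma$ is the right target.** Under their balance assumption, [KKLM23] obtain error $O(\varphi_{h-1})$ at level $h$ and recover the tree itself. Without balance, the graph determines neither the clusters to within $o(\gamma)$ nor the parent of a small cluster (Remark 1).

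### 1.2 Main Results

Throughout, let $L=\min\{H,\sqrt{\log b}\}$.

**Theorem 2.** *For every $C\ge 1$ there are $c>0$ and a polynomial-time algorithm with the following guarantee. Suppose that $G$ has a $(\gamma,\varphi,C)$-hierarchy of depth $H$ and width $b$ with*
$$\gamma\,(L+1/\varphi)\le c .$$
*Given $G,\gamma,\varphi,H$, the algorithm outputs a $36C\gamma$-approximation of this hierarchy.*

The condition involves neither $n=|V|$, nor the number of clusters, nor their sizes. The algorithm reads the whole graph, so it is not sublinear. It rests on the following replacement for linearity of the spectral gap.

**Theorem 3.** *For every $C\ge1$ there is $a\ge1$ such that, in every $(\gamma,\varphi,C)$-hierarchy with $\gamma L\le1/(2a)$, every $S\in\mathcal P^h$ satisfies*
$$\sigma(S)\ge\frac{\varphi_h}{2a\,(L+1/\varphi)} .$$

The spectral gap behaves very differently.

**Theorem 4.**

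1. *In every $(\gamma,\varphi,C)$-hierarchy, every $S\in\mathcal P^h$ satisfies $\chi_2(S)\ge\frac15(3C)^{-2(H-h)}\varphi^2\varphi_h$.*
2. *If the hierarchy is $\beta$-balanced with $\beta\ge25C^2\gamma$, then $\chi_2(S)\ge\varphi^2\varphi_h/(74C)$.*
3. *For all integers $b,H\ge2$ and $\gamma=1/b$, some graph has a $\gamma$-balanced $(\gamma,\frac1{12},9)$-hierarchy of depth $H$ with $\mathcal P^1=\{S_1,S_2\}$ and $\chi_2(S_i)\le64\cdot2^{-H}\varphi_1$. If $H>\log b+5$, there is a bijection $S_1\to S_2$ under which each of the bottom $b$ Laplacian eigenvectors is invariant.*

So for fixed $\varphi$ and $C\ge 9$, the threshold for a linear spectral gap at all depths is $\beta=\Theta(\gamma)$.

The theorem also locates the depth threshold. With $\kappa=|\mathcal P^h|$, the Laplacian eigenvalues satisfy $\lambda_\kappa\le2C\varphi_{h-1}$ and $\lambda_{\kappa+1}\ge\min_{S\in\mathcal P^h}\chi_2(S)$ [KKLM23, Lemma 4]. By part 1, the eigenvalue gap needed for spectral rounding [Sin16] is present up to depth $\Omega(\log(1/\gamma))$. By part 3, it can disappear at depth $O(\log(1/\gamma))$.

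Our last result concerns hierarchies that are both deep and wide. A *$(\psi,\epsilon)$-planted bisection* is a partition into two equal halves, each of inner conductance at least $\psi$ and outer conductance at most $\epsilon$.

**Theorem 5.** *Fix $\gamma,\psi\le1/2$ that are reciprocals of integers, and let $\epsilon=\gamma\psi$. There is a polynomial-time map $K\mapsto G$ with the following property. If $K$ has a $(\psi,\epsilon)$-planted bisection $(A_1,A_2)$, then $G$ has a $(\gamma,10^{-3},80)$-hierarchy of depth $O(\epsilon^{-1}\log(1/\gamma))$ with $\mathcal P^1=\{S_1,S_2\}$. From any set within $\eta|S_1|$ of $S_1$, one can compute in polynomial time a set within $4\eta|A_1|$ of $A_1$.*

For $\epsilon=A\psi^2$ the depth is $O(A\gamma^{-2}\log(1/\gamma))$. Hence extending Theorem 2 to depth $\omega(\gamma^{-2}\log(1/\gamma))$ would recover planted bisections with $\epsilon=A\psi^2$, for arbitrarily large constants $A$ and suitably small constants $\psi$. We know of no polynomial-time algorithm that does this.

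Theorem 5 is a reduction and not a hardness theorem. The corresponding gap problem, without the promise that the halves expand, is hard under the Small-Set Expansion hypothesis [RST12, Corollary 3.6]. We do not know this for the promise problem. We also leave open the depths between $1/\gamma$ and $\gamma^{-2}\log(1/\gamma)$.

### 1.3 Related Work

**Relation to improved Cheeger inequalities.** The closest result is Lemma 3 of [KKLM23]. It gives $\chi_2(S)\ge\beta^3\varphi^2\varphi_h/300$ when $\gamma\le O(\min(\beta^{30},\varphi^{20}))$. Without balance, the earlier bounds lose factors that grow with $n$ or with the number $k$ of bottom clusters. The improved Cheeger inequality of [KLL+13] gives $\chi_2(S)=\Omega(\varphi\varphi_h/k)$, and [ARV09] gives $\sigma(S)=\Omega(\varphi_h/\sqrt{\log n})$. Oveis Gharan and Trevisan [OT13], following [AGS13], replace $\log n$ by $\log k$ for graphs of threshold rank $k$. They do so by rounding on a few ball centers, and our width bound applies that idea once per level.

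**Relation to clustering algorithms.** Clusters of arbitrary sizes are handled by Sinop [Sin16] and, in sublinear time, by Kapralov and Kochetkova [KK26]. The former needs an eigenvalue gap and the latter needs $\epsilon\ll\psi^2$. Spectral recovery of random hierarchical models is studied in [LLL20]. Manghiuc and Sun [MS21] approximate Dasgupta's cost on well-clustered graphs, without recovering a planted hierarchy.

**Techniques that we borrow.** Boundary-linkedness is central to [Räc02] and to expander hierarchies [GRST21], where it is enforced by construction. We derive it from Definition 2 by a Calderón–Zygmund stopping argument. Our rounding combines spreading constraints as in [BFK+11] with minimum-cut improvement as in [AL08]. The example in Theorem 4 is a Vicsek-type self-similar graph. Taking a product to mislead the eigenvectors is a device of Guattery and Miller [GM98].

## 2 Technical Overview

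Contract the children of a cluster $S\in\mathcal P^h$. The result has conductance at least $\varphi_h$ and degrees $O(\varphi_h)$ per unit of volume. After rescaling it is a constant expander, so Cheeger's inequality loses only a constant on it. The difficulty is that an edge between two children need not end at *typical* vertices of those children. We must pay for moving its endpoints to the centers.

**Why eigenvectors fail.** For a general embedding this move can multiply the energy by a constant at each level. The loss is real: an edge may end in a small child, which is reached through a small grandchild, and so on. The resulting routes have length $2^H$. Conductance does not notice the length of a route, but the spectral gap does.

**Why triangle inequalities help.** In a metric embedding only congestion matters. We show that a minority subset of a cluster has at most $O(H+1/\varphi)$ times as much edge weight leaving the cluster as it has to the rest of the cluster. The levels contribute additively to this bound. Moving the endpoints therefore costs $O(H+1/\varphi)$ times the energy, plus a constant times the variance of the children. That constant does not compound, because the bound on the children's variance is smaller by a factor $\gamma$.

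**Why depth eventually hurts.** A path that descends through $R$ levels lets $R$ copies of a vertex share a single attachment to a cluster. With many such paths we hide copies of an arbitrary graph inside clusters to which they are only weakly attached. This gives Theorem 5.

## 3 Preliminaries

We use Cheeger's inequality in the following weighted form [SJ89]. Suppose that nodes have masses $m_i$ and degrees at most $Dm_i$, and that the conductance with respect to the masses is at least $\psi$. Then, for all vectors $g_i$,
$$\min_u\sum_im_i\|g_i-u\|^2\le\frac{2D}{\psi^2}\sum_{\{i,j\}}w_{ij}\|g_i-g_j\|^2 .$$
Taking $(D,\psi)=(1,\varphi)$ and $(D,\psi)=(C\varphi_h,\varphi_h)$ gives the next lemma.

**Lemma 1.** *If $S\in\mathcal P^H$, then $\mathrm{Var}_S\le2\mathcal E_S/\varphi^2$. If $S\in\mathcal P^h$ with $h<H$, then for all vectors $g_T$ indexed by its children,*
$$\min_u\sum_T|T|\,\|g_T-u\|^2\le\frac{2C}{\varphi_h}\sum_{\{T,T'\}}w(T,T')\|g_T-g_{T'}\|^2 .$$

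**Lemma 2 ([ARV09]).** *For every metric embedding of $N\ge2$ points, not necessarily distinct, there is a real function $g$ that is 1-Lipschitz with respect to $\rho$ and satisfies $\sum_{i,j}\rho(i,j)\le O(\sqrt{\log N})\sum_{i,j}|g(i)-g(j)|$.*

Given an embedding and a set $T$, let the *center* $z_T\in T$ minimize $\sum_{x\in T}\rho(x,z)$. Averaging over $z\in T$ gives
$$\sum_{x\in T}\rho(x,z_T)\le2\,\mathrm{Var}_T. \tag{1}$$

Some of our examples are described on *nodes* with integer volumes $m_i$ and degrees at most $m_i/2$. The *blow-up* replaces node $i$ by a clique on $m_i$ vertices with edge weights $1/(2m_i)$. It spreads each weight $w_{ij}$ evenly over the $m_im_j$ pairs. Degrees are then at most 1, and boundaries of unions of nodes are unchanged.

**Lemma 3.** *If a set of nodes has inner conductance at least $\vartheta\le1/2$ with respect to volumes, then its blow-up $S$ has inner conductance at least $\vartheta/2$.*

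*Proof.* Let $U\subseteq S$ contain a fraction $p_i$ of clique $i$, and let $\bar U$ be the union of the cliques with $p_i>1/2$. Split $\partial_SU=X+Y$ into the weight cut inside cliques and the weight cut between cliques. Then $X=\sum_im_ip_i(1-p_i)/2\ge|U\triangle\bar U|/4$. Also $Y\ge\partial_S\bar U/2$, since $p_i(1-p_j)+p_j(1-p_i)\ge1/2$ when $p_i\ge1/2\ge p_j$. Hence $\min(|U|,|S\setminus U|)\le4X+2Y/\vartheta\le2\partial_SU/\vartheta$. □

**Remark 1.** Let $1/\gamma$ be an integer. Blow up the path $A,M,B$ with volumes $1/\gamma,1,1/\gamma$ and edge weights $\gamma/4$, and let $\mathcal P^2=\{A,M,B\}$. Both $\mathcal P^1=\{A\cup M,B\}$ and $\mathcal P^1=\{A,M\cup B\}$ give $(\gamma,\frac18,4)$-hierarchies. So error $\Omega(\gamma)$ is unavoidable, and the parent of $M$ is not determined.

## 4 Recovering Hierarchies Without Balance

In this section we prove Theorems 2 and 3. We state the algorithm first, then prove the structural results, and then prove correctness.

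### 4.1 Algorithm

Each level is recovered separately, with the smallest clusters found first. For a set $F$ of already assigned vertices and an integer $s$, the program $\mathrm{SDP}(F,s)$ minimizes $\mathcal E_V$ over metric embeddings of $V$ subject to
$$\sum_x\|v_x\|^2=1,\qquad v_x=0\ \ (x\in F),\qquad\sum_y|\langle v_x,v_y\rangle|\le s\|v_x\|^2\ \ (x\in V).$$
We solve it to additive error $\epsilon$. As usual we ignore the exponentially small infeasibility of a solver, for which all our estimates leave room.

For $Q\subseteq V$, let $U(Q)$ minimize
$$\mathrm{cost}_Q(U)=\partial U+\tfrac\psi2|U\triangle Q|$$
over $U\subseteq V\setminus F$. This is a minimum cut computation. We call $Q$ *valid* if $\mathrm{cost}_Q(U(Q))\le\psi|Q|/50$.

**Algorithm 1** RecoverLevel$(G,\psi,\epsilon)$

```
F ← ∅
while F ≠ V do
    for s = 1 to n do
        v ← solution of SDP(F, s)
        for every z with v_z ≠ 0 do
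            list the candidate Q = {x : ‖v_x − v_z‖ ≤ ‖v_z‖/100}
    if no candidate of this iteration is valid then stop
    Q ← a smallest valid candidate of this iteration
    output U(Q) and set F ← F ∪ U(Q)
```

**Algorithm 2** RecoverHierarchy$(G,\gamma,\varphi,H)$

```
R ← the partition of V into singletons
for h = H down to 1 do
    for every set Ŝ output by RecoverLevel(G, φ_h, C·φ_{h−1}) do
        S̃ ← union of the parts of R with more than half of their vertices in Ŝ
        output S̃ and merge these parts of R into one
```

### 4.2 Linking the Boundary of a Cluster to Its Interior

The goal of this subsection is Lemma 4, which is the source of the linear dependence on depth. Put $B=2CH+1/\varphi$.

**Lemma 4.** *For every cluster $T$ and every $U\subseteq T$ with $|U|\le|T|/2$, we have $w(U,V\setminus T)\le B\cdot\partial_TU$.*

*Proof.* Let $T\in\mathcal P^j$, and regard single vertices as clusters of level $H+1$. Call a cluster inside $T$ *heavy* if more than half of it lies in $U$. The cluster $T$ is not heavy, while every vertex of $U$ is. So the heavy clusters with no heavy ancestor inside $T$ are disjoint and cover $U$. Let $\mathcal H_l$ be the set of those at level $l+1$, for $j\le l\le H$.

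The parent $P$ of a member of $\mathcal H_l$ is not heavy, so $\varphi_l|U\cap P|\le\partial_PU$. Distinct parents at level $l$ are disjoint subsets of $T$. Therefore
$$\varphi_l\sum_{X\in\mathcal H_l}|U\cap X|\le\partial_TU .$$
For $l<H$, each $X\in\mathcal H_l$ has $\partial X\le C\varphi_l|X|\le2C\varphi_l|U\cap X|$. For $l=H$, each $X$ is a vertex and $\partial X\le1$. Summing over $l$ gives
$$w(U,V\setminus T)\le\sum_l\sum_{X\in\mathcal H_l}\partial X\le\big(2C(H-j)+1/\varphi\big)\,\partial_TU.\qquad\square$$

### 4.3 Near-Linearity of the Metric Gap

Here we prove Theorem 3. The inductive step is the following lemma.

**Lemma 5.** *Let $S\in\mathcal P^h$ with $h<H$, and fix a metric embedding of $S$. Let $Y=\sum_T\mathrm{Var}_T$, summed over the children of $S$. Then*

1. $\mathrm{Var}_S\le4CB\,\mathcal E_S/\varphi_h+20C^2Y$;
2. $\mathrm{Var}_S\le O(\sqrt{\log b})\,(\mathcal E_S/\varphi_h+Y)$.

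*Proof.* Let $Z=\min_u\sum_T|T|\,\|v_{z_T}-u\|^2$. By (1) we have $\mathrm{Var}_S\le2Z+4Y$, so it suffices to bound $Z$.

**Proof of (1):** Fix a child $T$, and let $g(x)=\rho(x,z_T)$ and $t_0=4\mathrm{Var}_T/|T|$. For $t\ge t_0$, the set $U_t=\{x\in T:g(x)>t\}$ has size at most $|T|/2$, by (1) and Markov's inequality. Since $\rho$ is a metric, $|g(x)-g(y)|\le\rho(x,y)$, and so $\int_0^\infty\partial_TU_t\,dt\le\mathcal E_T$. Lemma 4 now gives
$$\sum_{x\in T}w(x,V\setminus T)\,\rho(x,z_T)\le t_0\,\partial T+\int_{t_0}^\infty w(U_t,V\setminus T)\,dt\le4C\varphi_h\mathrm{Var}_T+B\,\mathcal E_T .$$
For an edge $\{x,y\}$ between children $T$ and $T'$ we have $\rho(z_T,z_{T'})\le\rho(z_T,x)+\rho(x,y)+\rho(y,z_{T'})$. Summing over these edges, and using $B\ge1$,
$$\sum_{\{T,T'\}}w(T,T')\,\rho(z_T,z_{T'})\le B\,\mathcal E_S+4C\varphi_hY .$$
By Lemma 1, $Z\le2CB\,\mathcal E_S/\varphi_h+8C^2Y$, which proves the first item.

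**Proof of (2):** Let $p$ be the distribution that gives $z_T$ probability $p_T=|T|/|S|$, and put $M=(\mathcal E_S/\varphi_h+2Y)/|S|$. Let $g$ be any 1-Lipschitz function on $(S,\rho)$, with median $m$ on $S$. Integrating the inner conductance bound over the level sets of $g$ gives $\sum_{x\in S}|g(x)-m|\le\mathcal E_S/\varphi_h$. Together with (1), this gives $\mathbb E_p|g-m|\le M$.

Take $\lfloor2bp_T\rfloor$ copies of each $z_T$. This multiset has between $b$ and $2b$ points, and its uniform distribution $q$ satisfies $q\le2p$. Hence $\mathbb E_q|g-m|\le2M$.

Apply this to the function from Lemma 2 for the multiset, extended to a 1-Lipschitz function on $S$. We get $\mathbb E_{q\times q}\,\rho\le O(\sqrt{\log b})M$. So some center $z$ has $\mathbb E_q\,\rho(\cdot,z)\le O(\sqrt{\log b})M$. Now take $g=\rho(\cdot,z)$. Then $\mathbb E_pg\le\mathbb E_qg+3M$, and
$$Z\le|S|\,\mathbb E_pg\le O(\sqrt{\log b})\,|S|M.\qquad\square$$

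*Proof of Theorem 3.* By Lemma 5 there is $a=a(C)\ge1$ such that
$$\mathrm{Var}_S\le a(L+1/\varphi)\,\mathcal E_S/\varphi_h+aL\,Y .$$
We show $\mathrm{Var}_S\le2a(L+1/\varphi)\,\mathcal E_S/\varphi_h$ by downward induction on $h$. For $h=H$ this follows from Lemma 1. For $h<H$, the induction hypothesis and $\sum_T\mathcal E_T\le\mathcal E_S$ give $Y\le2a\gamma(L+1/\varphi)\,\mathcal E_S/\varphi_h$. Since $aL\gamma\le1/2$, the claim follows. □

### 4.4 Correctness of Algorithm 1

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Let $V$ be partitioned into clusters of inner conductance at least $\psi$, metric gap at least $\sigma$, and outer conductance at most $\epsilon\le c_0\min(\psi,\sigma)$. Then Algorithm 1 outputs disjoint sets, exactly one set $\widehat S$ for each cluster $S$, such that*
$$|\widehat S\triangle S|\le16\,\partial S/\psi. \tag{2}$$
*Moreover, for every union $W$ of clusters with $S\subseteq W$,*
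$$\psi|\widehat S\setminus W|\le\sum_{S'\not\subseteq W}\partial_{S'}\widehat S\le2\,w(\widehat S\cap W,\widehat S\setminus W). \tag{3}$$

*Proof.* Let $\delta=\epsilon/\min(\psi,\sigma)$. Assume inductively that the sets output so far correspond to distinct clusters, which we call *found*, and that they satisfy (2) and (3).

**Step 1: Clusters not yet found are almost intact.** Let $S$ be such a cluster. Apply (3) with $W=V\setminus S$ to each earlier output, and sum. Since the outputs are disjoint, $\psi|F\cap S|\le2\partial S$ and $\partial_SF\le2\partial S$. Thus
$$|F\cap S|\le2\partial S/\psi,\qquad\partial(S\setminus F)\le3\partial S. \tag{4}$$

**Step 2: A small valid candidate exists.** Let $S$ be a smallest cluster not yet found, and let $s=|S|$. The normalized indicator of $S\setminus F$ is feasible for $\mathrm{SDP}(F,s)$, and by (4) its value is at most $4\epsilon$. The computed solution therefore has $\sum_T\mathrm{Var}_T\le\mathcal E_V/\sigma\le5\delta$, where the sum is over all clusters. So some cluster $T$ has
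$$M:=\sum_{x\in T}\|v_x\|^2>0\qquad\text{and}\qquad\mathrm{Var}_T\le5\delta M .$$
Let $z=z_T$. By (1), $\sum_{x\in T}\rho(x,z)\le10\delta M$. Hence $\sqrt M\le\sqrt{10\delta M}+\sqrt{|T|}\,\|v_z\|$, and so $M\le2|T|\|v_z\|^2$.

By Markov's inequality, the candidate $Q$ around $z$ has $|T\setminus Q|=O(\delta)|T|$. Since $Q\cap F=\emptyset$, the cluster $T$ has not been found, and so $|T|\ge s$. Each $y\in Q$ has $\langle v_y,v_z\rangle\ge0.99\|v_z\|^2$. The last constraint of the program then gives $|Q|\le s/0.99$.

It follows that $|Q\triangle T|\le(0.011+O(\delta))|T|$. By (4),
$$\mathrm{cost}_Q(T\setminus F)\le3\epsilon|T|+\tfrac\psi2|Q\triangle T|\le\psi|Q|/50 ,$$
so $Q$ is valid.

**Step 3: The chosen candidate describes one new cluster.** Let $Q$ be any valid candidate, and let $U=U(Q)$. Let $W_0$ be the union of the clusters that have more than half of their vertices in $U$. Inner conductance gives $|U\triangle W_0|\le\partial U/\psi$, so
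$$|Q\triangle W_0|\le2\,\mathrm{cost}_Q(U)/\psi\le|Q|/25 .$$
Thus $W_0\ne\emptyset$. As $U\cap F=\emptyset$, the set $W_0$ contains no found cluster. In particular, the algorithm stops once all clusters are found.

Before that point, Step 2 shows that the chosen $Q$ has $|Q|\le s/0.99$. Then $|W_0|<2s$, so $W_0$ is a single new cluster. From now on call it $S$, and set $\widehat S=U$. This set contains more than half of $S$ and at most half of every other cluster.

**Step 4: The new set satisfies (3).** Let $X=\widehat S\setminus W$, and let $\Sigma$ be the middle term of (3). Inner conductance gives $\psi|X|\le\Sigma$. Deleting $X$ from $\widehat S$ cannot lower the cost, so
$$\Sigma\le w(X,V\setminus\widehat S)\le w(X,\widehat S\setminus X)+\tfrac\psi2|X|\le w(X,\widehat S\setminus X)+\Sigma/2 .$$

**Step 5: The new set satisfies (2).** Let $X=S\setminus(F\cup\widehat S)$ and $\omega=w(X,V\setminus(\widehat S\cup X))$. By (4), $\omega\le\partial(S\setminus F)\le3\partial S$. Adding $X$ to $\widehat S$ cannot lower the cost, so $w(X,\widehat S)\le\omega+\frac\psi2|X|$. Since $|X|\le|S|/2$,
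$$\psi|X|\le\partial X\le2\omega+\tfrac\psi2|X| ,$$
and hence $|X|\le12\partial S/\psi$. Finally, $|S\cap F|\le2\partial S/\psi$ by (4), and $|\widehat S\setminus S|\le2\partial S/\psi$ by (3) with $W=S$. These three bounds add up to (2). □

### 4.5 Proof of Theorem 2

Choose $c$ small enough that $\gamma\le1/6$ and that, by Theorem 3, Lemma 6 applies at every level. Then $|\widehat S\triangle S|\le16C\gamma|S|$ for every cluster $S$. Algorithm 2 runs in polynomial time, and its output is laminar by construction. It remains to show that merging does not accumulate errors.

Let $\mathcal R_l$ be the partition after level $l$ has been processed, with $\mathcal R_{H+1}$ the singletons. Each part has an *owner*: a part $\widetilde T$ is owned by $T$, and an unmerged singleton by itself. Fix $S\in\mathcal P^h$. For $l>h$, let $W_l$ be the union of the parts of $\mathcal R_l$ whose owner lies in $S$, and let $e_l=|W_l\triangle S|$. Then $e_{H+1}=0$.

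The set $W_l\triangle W_{l+1}$ consists of the parts $X\in\mathcal R_{l+1}$ that are merged into some $\widetilde T$, where $T$ and the owner of $X$ lie on opposite sides of the cut $(S,V\setminus S)$. Such a part has $|X|\le2|X\cap\widehat T|$. Each vertex of $X\cap\widehat T$ lies opposite to the owner of $X$ or opposite to $T$.

There are at most $e_{l+1}$ vertices of the first kind. Applying (3) with $W=S$ or $W=V\setminus S$, and summing over $T\in\mathcal P^l$, shows that there are at most $2\partial S/\varphi_l$ of the second kind. Therefore
$$e_l\le3e_{l+1}+4\partial S/\varphi_l .$$
Since $3\gamma\le1/2$, this gives $e_{h+1}\le8\partial S/\varphi_{h+1}\le8C\gamma^2|S|$.

Every part of $\mathcal R_{h+1}$ contained in $\widetilde S\triangle W_{h+1}$ has at least half of its vertices in $\widehat S\triangle W_{h+1}$. Hence
$$|\widetilde S\triangle S|\le2|\widehat S\triangle W_{h+1}|+e_{h+1}\le2|\widehat S\triangle S|+3e_{h+1}\le36C\gamma|S|.\qquad\square$$

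## 5 The Spectral Gap Without Balance (Proof of Theorem 4)

### 5.1 Lower Bounds on the Gap

Fix $S\in\mathcal P^h$ and $f:S\to\mathbb R$, and write $\mathcal E=\mathcal E_S$. For $h\le j\le H$, let $f_j$ be the average of $f$ on each level-$j$ cluster, and let $f_{H+1}=f$. The differences $\Delta_j=f_{j+1}-f_j$ are orthogonal, so $\mathrm{Var}_S(f)=\sum_{j=h}^H\|\Delta_j\|^2$.

Let $\mathcal E^j$ be the part of $\mathcal E$ on edges that join different children of a common level-$j$ cluster. Lemma 1 gives
$$\|\Delta_H\|^2\le2\mathcal E(f)/\varphi^2,\qquad\varphi_j\|\Delta_j\|^2\le2C\,\mathcal E^j(f_{j+1})\quad(j<H). \tag{5}$$
Since $\mathcal E(\Delta_H)\le2\|\Delta_H\|^2$ and $\sqrt{\mathcal E}$ is a seminorm, $\mathcal E(f_H)\le9\mathcal E(f)/\varphi^2$.

**Proof of (1):** For $j<H$, the function $\Delta_j$ is constant on each $T\in\mathcal P^{j+1}$. So
$$\mathcal E(\Delta_j)\le2\sum_T\partial T\cdot\Delta_j(T)^2\le2C\varphi_j\|\Delta_j\|^2\le4C^2\mathcal E(f_{j+1}).$$
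Thus $\mathcal E(f_j)\le(3C)^2\mathcal E(f_{j+1})$. Substituting into (5),
$$\mathrm{Var}_S(f)\le\Big(2+\frac{18C}{\varphi_h}\sum_{j=h}^{H-1}(3C)^{2(H-1-j)}\Big)\frac{\mathcal E(f)}{\varphi^2}\le\frac{5(3C)^{2(H-h)}}{\varphi^2\varphi_h}\,\mathcal E(f).$$

**Proof of (2):** For $h\le j<H$ let $\alpha_j=\sqrt{\varphi_j}\,\|\Delta_j\|$, and put $q=\sqrt{\gamma/\beta}\le1/(5C)$. Let $j<l<H$ and $T\in\mathcal P^{j+1}$. On $T$, the function $\Delta_l$ is constant on sets of size at least $\beta^{l-j}|T|$. Hence
$$\mathcal E^j(\Delta_l)\le2\sum_T\partial T\cdot\max_T\Delta_l^2\le2C\varphi_j\beta^{j-l}\|\Delta_l\|^2=2Cq^{2(l-j)}\alpha_l^2 .$$
Since $f_{j+1}=f_H-\sum_{j<l<H}\Delta_l$, inequality (5) gives
$$\alpha_j\le\sqrt{2C\,\mathcal E^j(f_H)}+2C\sum_{j<l<H}q^{l-j}\alpha_l .$$
Take $\ell_2$ norms over $j$. As $2Cq/(1-q)\le1/2$, we get $\sum_j\alpha_j^2\le8C\,\mathcal E(f_H)\le72C\,\mathcal E(f)/\varphi^2$. Therefore $\mathrm{Var}_S(f)\le74C\,\mathcal E(f)/(\varphi^2\varphi_h)$. □

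### 5.2 A Hierarchy That the Bottom Eigenvectors Miss

We now prove part 3. Define graphs $\Gamma_j$, each with a *first* and a *second* terminal. The graph $\Gamma_0$ is one vertex, which serves as both terminals. To form $\Gamma_j$, take $b$ copies of $\Gamma_{j-1}$ and join their first terminals by a clique with edge weights $1/(3b)$. The first and second terminals of $\Gamma_j$ are the second terminals of copies 1 and 2, respectively.

Let $\gamma=1/b$ and $\varphi=1/12$. The graph $G$ consists of two copies $S_1,S_2$ of $\Gamma_H$, with an edge of weight $\varphi_0$ between each pair of corresponding vertices. The clusters of level $h$ are the copies of $\Gamma_j$ with $j=H-h+1$.

**Outer conductance.** Each terminal of a copy of $\Gamma_j$ is used by at most one clique outside that copy. So clique edges of total weight at most $2/3$ leave the copy. For $j=0$ this shows that degrees are at most 1. At level $h$, the outer conductance is at most $\frac23b^{-j}+\varphi_0\le9\varphi_{h-1}$.

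**Inner conductance.** Every nontrivial cut of $\Gamma_{j-1}$ splits a clique, so it has weight at least $1/6$. Let $U\subseteq\Gamma_j$ with $|U|\le b^j/2$. Suppose that $U$ contains $i\le b/2$ of the $b$ copies and splits $t$ of them. Its cut has weight at least
$$\frac t6+\frac{i(b-i-t)}{3b}\ge\frac{\max(i,t)}6\ge\frac{i+t}{12}\ge\frac{|U|}{12\,b^{j-1}}=\varphi_h|U| .$$

**Eigenvalues.** By induction, deleting the edges of any one clique splits $\Gamma_j$ into $b$ components, and exactly $2^j-1$ cliques separate the two terminals. Let $p(x)$ be the number of these cliques that separate $x$ from the first terminal.

The function $p$ vanishes at the first terminal. It changes, by 1, on exactly $b-1$ edges of each of these cliques and nowhere else. It is at least $2^{j-1}$ outside copy 1. So its Rayleigh quotient is at most
$$\frac{2^j/3}{4^{j-1}b^j/2}=\frac83(2b)^{-j}.$$

Take $j=H-1$, and place a multiple of $p$ on each of the $b$ copies inside $\Gamma_H$. The top clique contributes no energy. We obtain a $b$-dimensional space on which the Rayleigh quotient is at most $\frac83(2b)^{1-H}=64\cdot2^{-H}\varphi_1$. This bounds the $b$ smallest eigenvalues of $\Gamma_H$, and in particular $\chi_2(S_i)$.

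The Laplacian of $G$ commutes with swapping $S_1$ and $S_2$. On symmetric functions it has the spectrum of $\Gamma_H$. On antisymmetric functions it is at least $2\varphi_0=2\varphi_1/b$. If $2^H>32b$, the bottom $b$ eigenvectors are therefore symmetric. □

## 6 Deep Hierarchies Encode Planted Bisection (Proof of Theorem 5)

Let $K$ have vertex set $[m]$ and weights $w_K$. Set
$$r=\lceil\log(2/\gamma)\rceil,\quad R=r/\epsilon,\quad H=R+r+2,\quad N=m^r,\quad D=NR\psi=Nr/\gamma,$$
and let $\vartheta_l=\gamma^{H-l}/100$.

**Construction.** For each $x\in[m]$ there is a *terminal* $t_x$ of volume $D/\vartheta_1$. For each list $\mathbf c\in[m]^r$ and each $x\in[m]$ there is a *tower*. It consists of *floors* $(\mathbf c,x,f)$ for $1\le f\le R+r$, where floor $f$ has volume $1/\vartheta_{f+1}$. There are four types of edges:

- (a) $(\mathbf c,x,f)$ to $(\mathbf c,y,f)$, of weight $w_K(x,y)$, for $f\le R$;
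- (b) $(\mathbf c,x,f)$ to $t_x$, of weight $\psi$, for $f\le R$;
- (c) $(\mathbf c,x,f)$ to $(\mathbf c,x,f+1)$, of weight 1;
- (d) $(\mathbf c,x,R+u)$ to $t_{c_u}$, of weight 1, for $u\in[r]$.

Floors have degree at most 4, and terminals have degree $D+rN\le2D$. So the blow-up is defined, and we let $G$ be this blow-up. It has polynomial size for fixed $\gamma$ and $\psi$, and its construction does not use the bisection.

**The hierarchy.** Call a list *good* if it has entries in both $A_1$ and $A_2$. At most $\gamma N$ lists are not good. For the tower $(\mathbf c,x)$, let $u$ be the first index with $c_u$ on the same side as $x$, and let $u=1$ if there is none. Assign floors $1,\dots,R+u$ to $c_u$, and assign the remaining floors to $c_r$. The last floor of each of these segments has a type (d) edge to the terminal of the vertex it is assigned to.

For $2\le l\le H$, let $P_l(y)$ consist of $t_y$ and the floors with $f\ge l-1$ that are assigned to $y$. Level $l$ consists of the sets $P_l(y)$, together with each floor $f\le l-2$ as a cluster by itself. Level 1 consists of the sets $S_i=\bigcup_{y\in A_i}P_2(y)$. These partitions are nested.

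We show that, on the nodes, every level-$l$ cluster has inner conductance at least $\vartheta_l/5$ and outer conductance at most $8\vartheta_{l-1}$. By Lemma 3, $G$ then has a $(\gamma,10^{-3},80)$-hierarchy. For a cluster that is a single floor $f\le l-2$, the outer conductance is at most $4\vartheta_{f+1}\le4\vartheta_{l-1}$, and there is nothing else to check.

**Inner conductance of $P_l(y)$.** The floors $f\ge l-1$ of one tower have total volume at most $2/\vartheta_l$. Let $U\subseteq P_l(y)\setminus\{t_y\}$. In each tower that meets $U$, follow the segment from a floor in $U$ to $t_y$. This path stays in $P_l(y)$ and crosses a unit edge of the cut. Hence
$$\partial_{P_l(y)}U\ge\vartheta_l\,\mathrm{vol}(U)/2. \tag{6}$$
At most $rN=\gamma D$ towers have $y$ in their list, so we also get $\mathrm{vol}(P_2(y))\le2D/\vartheta_1$.

**Outer conductance of $P_l(y)$.** Let $y\in A_i$. By symmetry, $y$ is the first entry from $A_i$ in at most $2N/m$ lists. The edges leaving $P_l(y)$ are bounded as follows.

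- Edges at $t_y$ weigh at most $2D$.
- Edges of types (c) and (d) at its floors weigh at most $(r+2)\gamma D\le3D$.
- At most $(2N/m)\cdot m=2N$ towers have their first $R$ floors assigned to $y$. Their type (b) edges weigh at most $2NR\psi=2D$.
- Type (a) edges leave only in good lists and only across the bisection. They weigh at most $(2N/m)\cdot R\cdot\epsilon m/2=\gamma D$.

The total is at most $8D=8\vartheta_1\mathrm{vol}(t_y)\le8\vartheta_{l-1}\mathrm{vol}(P_l(y))$.

**Outer conductance of $S_i$.** The type (a) edges between $S_1$ and $S_2$ weigh at most $NR\epsilon m/2=\gamma Dm/2$. Type (b) edges cross only in lists that are not good, so they weigh at most $\gamma N(m/2)R\psi=\gamma Dm/2$. Types (c) and (d) contribute at most $Nm(r+1)\le2\gamma Dm$. Since $\mathrm{vol}(S_i)\ge mD/(2\vartheta_1)$, the outer conductance is at most $6\vartheta_0$.

**Inner conductance of $S_i$.** Let $U\subseteq S_i$ and $I=\{y\in A_i:t_y\in U\}$. Replacing $U$ by its complement in $S_i$ if necessary, assume that $|I|\le|A_i|/2$.

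Fix a good list $\mathbf c$ and $f\le R$. All floors $(\mathbf c,x,f)$ with $x\in A_i$ lie in $S_i$. Let $J$ be the set of $x\in A_i$ whose floor lies in $U$. The cut edges of types (a) and (b) at these floors, inside $S_i$, weigh at least
$$\psi\min(|J|,|A_i\setminus J|)+\psi|J\triangle I|\ge\psi|I| .$$
There are at least $N/2$ good lists, so $\partial_{S_i}U\ge D|I|/2$. Applying (6) to each $P_2(y)$ with $y\notin I$ gives
$$\mathrm{vol}(U)\le\frac{2D|I|}{\vartheta_1}+\frac{2\,\partial_{S_i}U}{\vartheta_2}\le\frac{5\,\partial_{S_i}U}{\vartheta_1}.$$

**Reading off the bisection.** Given $\widehat S$ with $|\widehat S\triangle S_1|\le\eta|S_1|$, let $\widehat A$ be the set of $x$ such that $\widehat S$ contains more than half of the clique of $t_x$. Each $x\in\widehat A\triangle A_1$ accounts for at least $D/(2\vartheta_1)$ vertices of $\widehat S\triangle S_1$. Since $|S_1|\le2D|A_1|/\vartheta_1$, we conclude that $|\widehat A\triangle A_1|\le4\eta|A_1|$. □

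## References

[AGS13] S. Arora, R. Ge, and A. K. Sinop. Towards a better approximation for sparsest cut? In *FOCS*, 2013.

[AL08] R. Andersen and K. Lang. An algorithm for improving graph partitions. In *SODA*, 2008.

[ARV09] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 56(2), 2009.

[BFK+11] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. In *FOCS*, 2011.

[GKL+21] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, and C. Sohler. Spectral clustering oracles in sublinear time. In *SODA*, 2021.

[GM98] S. Guattery and G. L. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.*, 19(3), 1998.

[GRST21] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *SODA*, 2021.

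[KK26] M. Kapralov and E. Kochetkova. Sublinear time clustering: Taming random walks in arbitrary noise. arXiv:2612.37239, 2026.

[KKLM23] M. Kapralov, A. Kumar, S. Lattanzi, and A. Mousavifar. Learning hierarchical cluster structure of graphs in sublinear time. In *SODA*, 2023.

[KLL+13] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

[LLL20] L. Lei, X. Li, and X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531, 2020.

[MS21] B.-A. Manghiuc and H. Sun. Hierarchical clustering: $O(1)$-approximation for well-clustered graphs. In *NeurIPS*, 2021.

[OT13] S. Oveis Gharan and L. Trevisan. Improved ARV rounding in small-set expanders and graphs of bounded threshold rank. arXiv:1304.2060, 2013.

[Räc02] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

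[RST12] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012.

[Sin16] A. K. Sinop. How to round subspaces: A new spectral clustering algorithm. In *SODA*, 2016.

[SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.*, 82(1), 1989.
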